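\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tT}{\tilde{\Theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sampling a Truncated Gaussian Posterior Can Require Polynomially Many Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex constraint can be imposed on a posterior distribution by truncation, which follows Bayes' rule, or by projection, which costs one convex program per draw. We ask whether a few projections, combined in any way, can deliver the truncated posterior. Consider $n$ observations from $\mathcal N(\theta,I_d)$, a flat prior, and a convex constraint set that lies between the balls of radius one and two and is accessed only through exact Euclidean projections. We prove that, when $d/n$ is large, every adaptive randomized procedure needs at least a constant multiple of $\sqrt{d/n}/\log(d/n)$ projections, for some such set, to come within any fixed total variation distance less than one of the truncated posterior. As many are needed to find the posterior mean within a small constant times $n^{-1/2}$. The bound extends to adaptively chosen Mahalanobis norms of condition number at most $\Lambda$ if the inner radius is reduced to $\Lambda^{-1/2}$. Thus no black-box correction of the projected posterior, and no sampler that sees the constraint only through its proximal map, has a worst-case cost that is polylogarithmic in the dimension.
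\end{abstract}

\section{Introduction}\label{sec:intro}

Convex optimization is now a routine part of Bayesian computation. Reliable solvers can find the point of a convex set nearest to a given point, while simulating from a distribution restricted to that set remains a specialized task. It is therefore natural to build constrained inference out of calls to a solver. This paper concerns how many calls are needed to obtain the Bayesian answer.

Three lines of work are relevant. The first uses random walks that test membership of the constraint set. For a standard Gaussian restricted to a convex set containing the unit ball of $\R^d$, the method of \citet{cousins} uses about $d^3$ tests, and about $d^2$ suffice from a warm start; see also \citet[Corollary~C.26]{liupeng}. The second uses the projection, or proximal map, which is much more informative than a membership test. Examples are projected Langevin algorithms \citep{bubeck}, Moreau--Yosida methods \citep{pereyra,brosse} and implementations of the proximal sampler \citep{dang}. Where complexity guarantees are available for general convex sets, they too grow polynomially with $d$. The third changes the target: each unconstrained posterior draw is projected once, and the result is reported as the constrained inference \citep{dunson,lin}. \citet{astfalck} develop this posterior projection method for general constraints and norms, with computational economy as a main motivation.

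To state the question, let $x_{(n)}=(x_1,\dots,x_n)$ be independent $\mathcal N(\theta,I_d)$ observations with mean $\bar x$. A flat prior on $\Theta=\R^d$ gives the unconstrained posterior $\Pi_\Theta=\mathcal N(\bar x,n^{-1}I_d)$. For a convex set $\tT$, Bayes' rule gives the truncated posterior
\begin{equation}\label{eq:truncated}
\Pi_{\tT}(\mathrm d\theta\mid x_{(n)})\propto
\exp\left(-\tfrac n2\norm{\theta-\bar x}^2\right)\mathbf 1\{\theta\in\tT\}\,\mathrm d\theta .
\end{equation}
One projection yields the mode of \eqref{eq:truncated}, and one projection yields a draw from the projected posterior. If a bounded or polylogarithmic number of projections could yield a draw from \eqref{eq:truncated}, the computational case for changing the target would be weak. If they cannot, the polynomial cost of projection-based samplers is a property of the problem.

The lower bounds we know of do not decide this. \citet{rademacher} study volume computation with membership tests. \citet{chewi} prove lower bounds for sampling ill-conditioned Gaussians from gradient evaluations, partly building on the matrix--vector lower bound of \citet{braverman}; \citet{zhou} and \citet{dogariu} also study Gaussian targets under first-order access. Such instances are hard because a linear system is hard to solve, whereas the proximal map of a quadratic solves a linear system in one call. In optimization, \citet{woodworth} prove lower bounds with proximal maps by dividing the objective among several of them. In \eqref{eq:truncated} there is a single constraint set, the Gaussian is spherical, and the solver sees the whole set at once.

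We prove that at least a constant multiple of
\[
\frac{\sqrt{d/n}}{\log(d/n)}
\]
projections is necessary in the worst case, once $d/n$ exceeds a constant. The procedure may be adaptive and randomized, may use exact real arithmetic, and may compute without limit between projections. The hard sets lie between the balls of radius one and two, and with fewer projections the total variation error is close to one. The proof has two ingredients. The first is a convex set whose volume enforces an ill-conditioned linear system, although every projection onto it is a well-conditioned fixed point problem. The second is a bound on what exact solutions of such fixed point problems reveal about a random unitary matrix.

Section~\ref{sec:setting} defines the computational model and constructs the sets. Section~\ref{sec:bounds} states the lower bounds, with the main result in Theorem~\ref{the:main}. Section~\ref{sec:consequences} applies them to existing methods, Section~\ref{sec:extensions} treats variations of the model, and Section~\ref{sec:discussion} describes what remains open. All proofs are collected in Appendix~\ref{app:proofs}.

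\section{Inference by Repeated Projection}\label{sec:setting}

\subsection{Definition}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\Ball$ for the closed unit ball about the origin in the space at hand. Total variation distance takes values in $[0,1]$, and $\mathcal W_1$ is the Wasserstein-1 distance. Fix $\Lambda\ge1$ and $0<r\le\Lambda^{-1/2}$. The principal case is $\Lambda=r=1$.

\begin{assumption}\label{ass:model}
The unconstrained posterior is $\mathcal N(\bar x,n^{-1}I_d)$, where $n\ge1$ and $\bar x\in\R^d$ are known.
\end{assumption}

\begin{assumption}\label{ass:set}
The set $\tT$ is closed and convex, and $r\Ball\subseteq\tT\subseteq2\Ball$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
The set $\tT$ is accessed only through queries $(\vartheta,Q)$, where $\vartheta\in\R^d$ and $Q$ is symmetric with $I\preceq Q\preceq\Lambda I$. The answer to a query is the exact projection
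\[
\mathrm T_{\tT}(\vartheta;Q)=\underset{\theta\in\tT}{\arg\min}\;(\theta-\vartheta)^\top Q(\theta-\vartheta).
\]
\end{assumption}

Rescaling $Q$ does not change the projection, so Assumption~\ref{ass:oracle} admits every positive definite matrix of condition number at most $\Lambda$. Under Assumption~\ref{ass:model}, the two default norms of \citet{astfalck}, the Euclidean norm and the Mahalanobis norm of the unconstrained posterior, both correspond to $Q=I$.

An \emph{$N$-projection procedure} draws a random seed whose law does not depend on $\tT$, makes $N$ queries in sequence, and returns a vector. Each query, and the output, is a Borel function of the seed and the earlier answers. These functions may depend on $d$, $n$, $r$, $\Lambda$ and the data. Posterior projection is the case $N=1$, with $\vartheta\sim\Pi_\Theta$ and with the answer returned as the output.

\subsection{A simple example}\label{sec:example}

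Let $\theta=(y,w_1,w_2)$ with $y\in\R$ and $w_1,w_2\in\R^{m/2}$, and impose
\[
|y|\le\tfrac12,\qquad \norm{w_1}\le1+y,\qquad\norm{w_2}\le1-y .
\]
Under the uniform distribution on this set, $y$ has density proportional to $(1-y^2)^{m/2}$. The volume of the sections therefore holds $y$ within order $m^{-1/2}$ of zero. By contrast, the first coordinate of the Euclidean projection of $(y^0,w_1^0,w_2^0)$ minimizes
\[
(y-y^0)^2+(\norm{w_1^0}-1-y)_+^2+(\norm{w_2^0}-1+y)_+^2
\]
over $|y|\le1/2$. This objective has curvature between $2$ and $6$, whatever the dimension and however distant the query. The sections have support functions that are affine in $y$, so pulling hard on $w_1$ and $w_2$ tilts the objective without stiffening it.

Volume can thus enforce an approximate equation that projection does not enforce. We will use this effect to enforce many equations at once. Separate copies of the example would have to share the $m$ dimensions, which would weaken each equation. The next construction lets every equation use all of them.

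\subsection{A family of constraint sets}\label{sec:family}

Identify $\Cx^k$ with $\R^{2k}$, with inner product $\ip{a}{a'}=\operatorname{Re}(a^*a')$. The support function of a compact convex set $F$ is $u\mapsto\max_{w\in F}\ip uw$. Families whose support functions depend affinely on a parameter are classical in Brunn--Minkowski theory \citep{schneider}. We need one with the following quantitative properties.

\begin{lemma}\label{lem:sections}
Let $k\ge1$, $n\ge0$, $m\ge\max(32,4k,6n)$ and $0<r\le1$. There are compact convex sets $F_a\subset\R^{m+1}$, indexed by $a\in\Cx^k$ with $\norm a\le2$, such that:
\begin{enumerate}
\item[(i)] $r\Ball\subseteq F_a\subseteq\sqrt3\,\Ball$;
\item[(ii)] the support function of $F_a$ is $h_a(u)=h_0(u)+\ip{g(u)}{a}$, where $g:\R^{m+1}\to\Cx^k$ is $(r/7)$-Lipschitz;
\item[(iii)] if $\mu$ lies on the last coordinate axis, and $\nu$ is the probability measure on $\{\norm a\le2\}$ with density proportional to $\int_{F_a}\exp(-n\norm{w-\mu}^2/2)\,\mathrm dw$, then
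\[
\int\norm a^2\,\mathrm d\nu(a)\le C_0\,k/m
\]
for an absolute constant $C_0$.
\end{enumerate}
\end{lemma}

Let $d=2k+m+1$ and fix $b\in\Cx^k$ with $\norm b\le1$. For a $k\times k$ unitary matrix $U$, put $A=(I-U)/2$, so that $\norm A\le1$, and define
\begin{equation}\label{eq:family}
\tT_U=\left\{(y,w)\in\Cx^k\times\R^{m+1}:\ \norm y\le1,\ w\in F_{Ay-b}\right\}.
\end{equation}
By part (ii), the second condition is a system of linear inequalities in $(y,w)$, one for each $u$. Together with part (i), this shows that $\tT_U$ satisfies Assumption~\ref{ass:set}. Part (iii) will force the truncated posterior to concentrate near the solution of $Ay=b$. Everything in \eqref{eq:family} other than $U$ may be disclosed to the procedure.

\subsection{What a projection computes}

Let $M=\operatorname{diag}(A,A^*)$, which acts on $\Cx^{2k}$ and has norm at most one. Put $\alpha=2r\sqrt\Lambda/7\le2/7$.

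\begin{lemma}\label{lem:fixed}
For each query $(\vartheta,Q)$ there are $\alpha$-Lipschitz maps $\Phi:\Cx^{2k}\to\Cx^{2k}$ and $\Psi:\Cx^{2k}\to\R^d$, not depending on $U$, such that
\begin{equation}\label{eq:fixed}
\mathrm T_{\tT_U}(\vartheta;Q)=\Psi(Mz),\qquad\text{where $z$ is the unique solution of }z=\Phi(Mz).
\end{equation}
Both maps are jointly continuous in the query and their argument.
\end{lemma}

A few multiplications by $U$ and $U^*$ therefore approximate any projection. This alone does not give a lower bound for exact projections. The solution of \eqref{eq:fixed} is the limit of infinitely many multiplications, and a procedure might try to recover them from its low-order digits.

\section{Lower Bounds}\label{sec:bounds}

\subsection{What projections reveal}

Let $e^{i\phi_1},\dots,e^{i\phi_k}$ be the eigenvalues of $U$, ordered so that $|\phi_1|\le\dots\le|\phi_k|\le\pi$, and let $v_1,\dots,v_k$ be corresponding orthonormal eigenvectors. The singular values of $A$ are $|\sin(\phi_j/2)|$. For a random $U$, the vector $A^{-1}b$ lies mostly along eigenvectors with $|\phi_j|$ of order $1/k$. Our first theorem says that few projections cannot find these directions.

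\begin{theorem}\label{the:spectral}
Let $k\ge2$ and let $U$ have Haar distribution on the unitary group. If $\hat y\in\Cx^k$, with $\norm{\hat y}\le1$, is the output of an $N$-projection procedure run on $\tT_U$, then
\begin{equation}\label{eq:spectral}
\E\sum_{j=1}^k\frac{|v_j^*\hat y|^2}{1+k^2\phi_j^2}
\le\frac{2N+1}{k}+\left(\frac{8\alpha N\log k}{k}\right)^{1/2}.
\end{equation}
\end{theorem}

The proof rotates the phase of $U$ on the subspace that the procedure has not explored. This leaves every answer unchanged. For ordinary matrix--vector products it would also preserve the law of $U$, and only the first term of \eqref{eq:spectral} would appear. Solving \eqref{eq:fixed} exactly tilts the conditional law by a Jacobian determinant, and the second term accounts for that tilt.

The idea of hiding the answer in the smallest singular values of a random matrix comes from \citet{braverman} and \citet{chewi}. Conditioning a Haar matrix on its products with given vectors is standard in the analysis of message passing algorithms \citep{rangan}, and the phase rotation is a form of spectral averaging \citep{simon}.

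\subsection{The cost of truncation}

\begin{theorem}\label{the:main}
There is an absolute constant $\delta>0$, and for each $\epsilon\in(0,1)$ there are constants $c,C>0$ depending only on $\epsilon$, with the following property. Under Assumptions~\ref{ass:model} and~\ref{ass:oracle}, suppose that $d\ge Cn$ and
\begin{equation}\label{eq:budget}
N\le\frac{c\,\sqrt{d/n}}{1+r\sqrt\Lambda\,\log(d/n)} .
\end{equation}
For every $\bar x$ and every $N$-projection procedure, there is a set $\tT$ satisfying Assumption~\ref{ass:set} on which the output $\hat\theta\in\R^d$ and its law $\mathcal L(\hat\theta)$ obey
\begin{align}
\norm{\mathcal L(\hat\theta)-\Pi_{\tT}(\cdot\mid x_{(n)})}_{\mathrm{TV}}&\ge1-\epsilon,\label{eq:tv}\\
\mathcal W_1\big(\mathcal L(\hat\theta),\Pi_{\tT}(\cdot\mid x_{(n)})\big)&\ge\delta n^{-1/2},\label{eq:w1}\\
\Prob\big\{\norm{\hat\theta-\E_{\Pi_{\tT}}(\theta\mid x_{(n)})}\ge\delta n^{-1/2}\big\}&\ge1-\epsilon.\label{eq:mean}
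\end{align}
\end{theorem}

With $n=r=\Lambda=1$, a standard Gaussian truncated to a set between $\Ball$ and $2\Ball$ can require order $\sqrt d/\log d$ projections. With inner radius $r=1/\log d$, the bound becomes order $\sqrt d$. By \eqref{eq:mean}, the obstacle is already present for a point estimate whose error is a small fixed fraction of the unconstrained posterior standard deviation. The theorem includes $\bar x=0$, where the unconstrained posterior mode lies in the interior of the constraint set.

\subsection{Dimension and sample size}

In fixed dimension, and at an interior parameter value, the projected and truncated posteriors agree asymptotically \citep{astfalck}. The next result shows that the ratio $d/n$ governs whether this agreement, or any repair of it with a fixed number of projections, is possible uniformly over constraints.

\begin{corollary}\label{cor:threshold}
Let $r=\Lambda=1$ and $\norm{\bar x}\le1/2$, and fix $N\ge1$. Let $e_N$ be the infimum over $N$-projection procedures of the supremum, over sets satisfying Assumption~\ref{ass:set}, of the total variation error in \eqref{eq:tv}. Then $e_N\le4d/n$, and posterior projection achieves this bound. On the other hand, $e_N\to1$ whenever $d/n\to\infty$.
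\end{corollary}

\section{Consequences for Existing Methods}\label{sec:consequences}

In this section $r=\Lambda=1$, the ratio $d/n$ is large, and all costs are worst-case over the constraint set.

\subsection{Correcting the projected posterior}

One might hope to turn projected draws into Bayesian draws by reweighting and resampling them, by reflecting them, or by moving their boundary mass inward with a Markov kernel. If the correction learns about $\tT$ only by projecting, the combined method is a projection procedure. It therefore needs at least order $\sqrt{d/n}/\log(d/n)$ projections before it produces its first approximately correct draw.

\subsection{Proximal Markov chain Monte Carlo}

An iteration of projected Langevin Monte Carlo uses one projection. So does an evaluation of the Moreau--Yosida envelope of the constraint, together with its gradient. Theorem~\ref{the:main} applies to every chain assembled from these operations, including chains with momentum, Metropolis adjustment, tempering or adaptive step sizes. Projections used for tuning and initialization count toward the total.

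\subsection{Restricted Gaussian oracles}

\citet{lee} introduced the restricted Gaussian oracle as the sampling counterpart of the proximal map, and composite samplers such as that of \citet{liuchewi} assume access to it. For the convex indicator of $\tT$ and step size $1/n$, that oracle returns a draw from \eqref{eq:truncated}, while the proximal map returns its mode. Theorem~\ref{the:main} shows that, at a fixed step size, simulating one call to the first oracle can take polynomially many calls to the second.

\section{Variations on the Model}\label{sec:extensions}

\subsection{Random stopping and other forms of access}

Suppose a procedure uses a random number of projections, with mean at most $\epsilon N$ on every admissible set. Stopping it after $N$ projections changes its output with probability at most $\epsilon$. If $N$ satisfies \eqref{eq:budget}, then \eqref{eq:tv} and \eqref{eq:mean} hold for this procedure with $1-2\epsilon$ in place of $1-\epsilon$.

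One projection decides whether a point belongs to $\tT$ and, if it does not, supplies a separating hyperplane. An exact answer is also a permissible answer from an approximate solver. The lower bound therefore covers algorithms that are guaranteed to work with any membership, separation or approximate projection oracle.

\subsection{Uniform distributions}

Theorem~\ref{the:main} with $n=1$ remains true when the target is the uniform distribution on $\tT$. In its proof, apply Lemma~\ref{lem:sections} with $n=0$ and omit the exponential factor from the weight \eqref{eq:weight}; nothing else changes. Finding the centroid of a convex body between $\Ball$ and $2\Ball$ within a small absolute constant can thus require order $\sqrt d/\log d$ projections.

\section{Discussion}\label{sec:discussion}

For a Gaussian posterior and a convex constraint accessed only by projection, truncation can cost polynomially more calls than posterior projection. The reason is geometric. The truncated posterior responds to the volumes of sections of the constraint set, and these volumes can impose equations that no single projection solves. The result concerns computation, and does not say which of the two distributions gives better inference.

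The bound is a worst-case, black-box statement. It does not apply to algorithms that read an explicit description of the constraint or are given a warm start. The hard set may depend on the procedure and on the direction of $\bar x$.

Two questions remain open. The first is the exact exponent, since the general upper bounds cited in Section~\ref{sec:intro} are considerably larger than $\sqrt d$. The second is whether a polynomial lower bound survives when the procedure may project in arbitrary norms, with no bound on their conditioning relative to the inner radius.

\appendix

\section{Proofs}\label{app:proofs}

We use two published facts about random matrices. First, the smallest singular value of a $p\times q$ standard Gaussian matrix, $p\ge q$, is at least $\sqrt p-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$ \citep[Theorem~II.13]{davidson}. Second, a $k\times k$ Haar unitary matrix satisfies
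\begin{equation}\label{eq:traces}
\E\big[\tr U^j\,\overline{\tr U^l}\big]=\mathbf 1\{j=l\}\min(j,k),\qquad j,l\ge1
\end{equation}
\citep[Theorem~2.1]{diaconis}. Since $e^{i\tau}U$ has the same law as $U$, we also have $\E\tr U^j=\E[\tr U^j\tr U^l]=0$ for $j,l\ge1$, and the eigenangles have constant intensity $k/(2\pi)$.

\begin{proof}\textbf{(of Lemma~\ref{lem:sections})}
\emph{Step 1: a space of matrices.} We construct a real-linear map $\Gamma$ from $\R^{2k}$ to the symmetric $m\times m$ matrices such that
\begin{equation}\label{eq:gamma}
\tr\Gamma(a)=0,\qquad\norm{\Gamma(a)}\le\norm a,\qquad\norm{\Gamma(a)}_F^2\ge m\norm a^2/500 .
\end{equation}
Put $l=\lfloor m/2\rfloor\ge\max(16,2k)$ and $G(a)=\sum_{j=1}^{2k}a_jG_j$, where the $G_j$ are independent $l\times l$ standard Gaussian matrices.

Take $1/6$-nets of the three unit spheres on which the trilinear form $s^\top G(a)t$ is defined, each with at most $13^l$ points. The supremum of the form is at most twice its maximum over the nets. That maximum exceeds $5\sqrt l$ with probability at most $13^{3l}e^{-25l/2}\le e^{-4l}$. Also, $a\mapsto G(a)$ is given by an $l^2\times2k$ Gaussian matrix, whose smallest singular value is at least $l-\sqrt l-2\ge l/2$ with probability at least $1-e^{-2}$.

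Hence some realization satisfies $\norm{G(a)}\le10\sqrt l\,\norm a$ and $\norm{G(a)}_F\ge l\norm a/2$ for all $a$. Set
\[
\Gamma(a)=\frac1{10\sqrt l}\begin{pmatrix}0&G(a)\\G(a)^\top&0\end{pmatrix},
\]
adding a zero row and column if $m$ is odd. Then \eqref{eq:gamma} holds, because $l/200\ge m/500$.

\emph{Step 2: the sets.} For symmetric $S$, let $f_S(u)=u^\top Su/\norm u$ on $\R^m$, with $f_S(0)=0$. For $u\ne0$, write $e=u/\norm u$ and $P_e=I-ee^\top$. Direct differentiation gives
\[
\nabla f_S(u)=2Se-(e^\top Se)e,\qquad
\nabla^2f_S(u)=\frac{P_e\{2S-(e^\top Se)I\}P_e}{\norm u}.
\]
Thus $\norm{\nabla f_S}^2=4\norm{Se}^2-3(e^\top Se)^2$, so $f_S$ is $2\norm S$-Lipschitz. The Hessian of $\norm u$ is $P_e/\norm u$. When $\norm S\le1/3$, the function $\norm u+f_S(u)$ is therefore convex on every line that misses the origin, and by continuity it is convex everywhere.

For $\norm a\le2$, let $S_a=\Gamma(a)/16$, so that $\norm{S_a}\le1/8$. The convex, positively homogeneous function
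\[
\frac{8r}7\{\norm u+f_{S_a}(u)\}=\frac{8r}7\norm u+\frac r{14}f_{\Gamma(a)}(u)
\]
is the support function of a compact convex set $E_a\subset\R^m$, and $r\Ball\subseteq E_a\subseteq(9r/7)\Ball$. Define $F_a=E_a\times[-1,1]$. Part (i) follows from $(9/7)^2+1<3$. The last term of the display is linear in $a$ and is $(r\norm a/7)$-Lipschitz in $u$. Writing it as $\ip{g(u)}a$, where $g$ ignores the last coordinate, gives part (ii).

\emph{Step 3: the weighted volumes.} The last coordinate contributes a constant factor, so $\nu$ has density proportional to
\[
V(a)=\int_{E_a}e^{-n\norm w^2/2}\,\mathrm dw .
\]
Write $S=S_a$ and $q(a)=\norm{S_a}_F^2$. Since $0\le f_S(u)^2\le\norm{Su}^2$,
\[
u^\top(I+2S)u\le\{\norm u+f_S(u)\}^2\le\norm{(I+S)u}^2 .
\]
Comparing support functions gives
\begin{equation}\label{eq:sandwich}
(I+2S)^{1/2}E_0\subseteq E_a\subseteq(I+S)E_0,\qquad E_0=(8r/7)\Ball .
\end{equation}
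For $|t|\le1/4$ we have $t-t^2\le\log(1+t)\le t-t^2/4$. Hence any symmetric $X$ with $\tr X=0$ and $\norm X\le1/4$ satisfies
\begin{equation}\label{eq:det}
e^{-\norm X_F^2}\le\det(I+X)\le e^{-\norm X_F^2/4}.
\end{equation}
Let $e$ be uniform on the unit sphere and $\zeta\sim\mathcal N(0,I_m)$. For $0\le t\le m/4$,
\begin{equation}\label{eq:sphere}
1\le\E\exp(-t\,e^\top Se)\le\E\exp(-t\,\zeta^\top S\zeta/m)=\det(I+2tS/m)^{-1/2}\le e^{q(a)/8}.
\end{equation}
The first inequality is Jensen's inequality with $\tr S=0$. The second is Jensen's inequality for $\norm\zeta^2/m$, which has mean one and is independent of $\zeta/\norm\zeta$. The third uses \eqref{eq:det}.

Change variables to $E_0$ in the integrals over the two ellipsoids in \eqref{eq:sandwich}, and use $(I+S)^2\succeq I+2S$. With
\[
K=\int_{E_0}\exp(-n\norm w^2/2-nw^\top Sw)\,\mathrm dw,
\]
this gives $\det(I+2S)^{1/2}K\le V(a)\le\det(I+S)K$. On $E_0$ we have $n\norm w^2\le64n/49\le m/4$. Polar coordinates and \eqref{eq:sphere} therefore give $V(0)\le K\le e^{q(a)/8}V(0)$. By \eqref{eq:det},
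\[
e^{-2q(a)}\le V(a)/V(0)\le e^{-q(a)/8}.
\]

Let $D=\{\norm a\le2\}\subset\R^{2k}$. Because $q$ is a quadratic form, restricting the integral to $D/\sqrt{32}$ and rescaling shows that $\int_De^{-2q}\ge32^{-k}\int_De^{-q/16}$. Consequently $\int e^{q/16}\,\mathrm d\nu\le32^k$, and Jensen's inequality gives $\int q\,\mathrm d\nu\le16k\log32$. By \eqref{eq:gamma}, $q(a)\ge m\norm a^2/128000$, which proves part (iii).
\end{proof}

\begin{proof}\textbf{(of Lemma~\ref{lem:fixed})}
Put $\kappa=\alpha/2=r\sqrt\Lambda/7$. For $a,s\in\Cx^k$ with $\norm a\le2$, let $p=p(a,s)=(y,w)$ minimize
\[
\tfrac12(p-\vartheta)^\top Q(p-\vartheta)-\kappa\ip sy
\]
over $\Ball\times F_a$. Write $Q(\vartheta-p)=(\eta,u)$ and $\ell=g(u)/\kappa$. The optimality conditions are
\begin{equation}\label{eq:kkt}
\ip{\eta+\kappa s}{y'-y}\le0\quad\text{for all }y'\in\Ball,\qquad\ip uw=h_a(u).
\end{equation}

Consider two inputs $(a,s)$ and $(a',s')$, and let $\Delta$ denote the difference of corresponding quantities. The first condition in \eqref{eq:kkt} gives $\ip{\Delta\eta+\kappa\Delta s}{\Delta y}\ge0$. The second, with Lemma~\ref{lem:sections}(ii), gives
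\begin{align*}
\ip{\Delta u}{\Delta w}&\ge h_a(u)+h_{a'}(u')-h_{a'}(u)-h_a(u')\\
&=\ip{g(u)-g(u')}{\Delta a}\ge-\tfrac r7\norm{\Delta u}\norm{\Delta a}.
\end{align*}
Let $t^2=\Delta p^\top Q\Delta p$. Since $(\Delta\eta,\Delta u)=-Q\Delta p$ and $I\preceq Q\preceq\Lambda I$, we have $\norm{\Delta p}\le t$, $\norm{\Delta u}\le\sqrt\Lambda\,t$ and $\norm{\Delta\ell}\le t$. It follows that
\[
t^2=-\ip{\Delta\eta}{\Delta y}-\ip{\Delta u}{\Delta w}\le\kappa t\,(\norm{\Delta s}+\norm{\Delta a}).
\]
Thus $t\le\sqrt2\kappa\norm{(\Delta a,\Delta s)}$, and both $p$ and $(y,\ell)$ are $2\kappa$-Lipschitz functions of $(a,s)$.

For arbitrary $(a_0,s)\in\Cx^{2k}$, let $a$ be the Euclidean projection of $a_0-b$ onto $2\Ball$, and define $\Phi(a_0,s)=(y,\ell)$ and $\Psi(a_0,s)=p$. These maps are $\alpha$-Lipschitz and do not involve $U$. For a fixed argument, $p$ is the unique minimizer over a fixed compact set, so it is continuous in $(\vartheta,Q)$, and hence so is $\ell$. The uniform Lipschitz bound then gives joint continuity.

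The map $z\mapsto\Phi(Mz)$ is a contraction, so it has a unique fixed point $z=(y,\ell)$. There $\norm y\le1$, and hence $a=Ay-b$, $s=A^*\ell$ and $p\in\tT_U$. For any $p'=(y',w')\in\tT_U$, \eqref{eq:kkt} gives
\begin{align*}
\ip{Q(\vartheta-p)}{p'-p}&\le\ip\eta{y'-y}+h_{Ay'-b}(u)-h_{Ay-b}(u)\\
&=\ip{\eta+\kappa A^*\ell}{y'-y}\le0 .
\end{align*}
This variational inequality characterizes $p$ as $\mathrm T_{\tT_U}(\vartheta;Q)$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{the:spectral})}
\emph{Step 1: regularization.} By conditioning on the seed, we may assume that the procedure is deterministic. Its queries and its output take values in closed convex subsets of Euclidean spaces. Apply Lusin's theorem to each of its decision rules, under the law of that rule's argument when $U$ is Haar. Extend the resulting continuous restrictions by Tietze's theorem, and project the extensions onto the convex ranges. This produces continuous rules whose run equals the original run outside an event of arbitrarily small probability. The sum in \eqref{eq:spectral} lies in $[0,1]$, so it suffices to treat continuous rules.

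Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\R^{4k}$, independent of $U$, and let $t>0$. Denote by $\Phi_j$ and $\Psi_j$ the maps of Lemma~\ref{lem:fixed} for the $j$th query. We answer that query by $\Psi_j(Mz_j)$, where
\begin{equation}\label{eq:noisy}
z_j=\Phi_j(Mz_j)+t\xi_j .
\end{equation}
This differs from the exact answer to the same query by at most $\alpha t\norm{\xi_j}/(1-\alpha)$. Exact answers are continuous in the query. By induction on $j$, the output converges almost surely to the unperturbed output as $t\to0$. By bounded convergence, it suffices to prove \eqref{eq:spectral} for each $t>0$.

\emph{Step 2: the joint density.} Write $Z=(z_1,\dots,z_N)$ and $MZ=(Mz_1,\dots,Mz_N)$. All the queries, and the output $\hat y$, are functions of $MZ$.

Given $U$ and $z_1,\dots,z_{j-1}$, the map $z\mapsto z-\Phi_j(Mz)$ is a bi-Lipschitz bijection of $\R^{4k}$. Let $D_j$ be the real derivative of $\Phi_j$ at $Mz_j$, set to zero if it does not exist. Then $\norm{D_j}\le\alpha$. As $M$ is almost surely invertible, Rademacher's theorem shows that this derivative exists for almost every $z_j$.

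Change variables successively in \eqref{eq:noisy}. With respect to the product of Haar and Lebesgue measure, $(U,Z)$ has density $WJ$, where
\[
W=\prod_{j=1}^N\varphi_t\{z_j-\Phi_j(Mz_j)\},\qquad J=\prod_{j=1}^N\det(I-D_jM).
\]
Here $\varphi_t$ is the density of $t\xi_j$, and the determinants are real, of order $4k$. The factor $W$ and the matrices $D_j$ are Borel functions of $(Z,MZ)$. Also $(1-\alpha)^{4kN}\le J\le(1+\alpha)^{4kN}$, so $W$ is integrable.

\emph{Step 3: a flow that preserves the answers.} Write $z_j=(y_j,\ell_j)$. For fixed $Z$, knowing $MZ$ is the same as knowing all the vectors $Uy_j$ and $U^*\ell_j$. Let
\[
H=\operatorname{span}_{\Cx}\{y_1,\dots,y_N,\ U^*\ell_1,\dots,U^*\ell_N,\ \hat y\},
\]
and let $R$ be the orthogonal projector onto $H^\perp$. It is a function of $(Z,MZ)$. For real $\tau$, define $U_\tau=Ue^{i\tau R}$. Then $U_\tau y_j=Uy_j$ and $U_\tau^*\ell_j=U^*\ell_j$. Hence $MZ$, and with it $W$, $D_j$, $\hat y$ and $R$, are unchanged when $U$ is replaced by $U_\tau$. In particular, $U\mapsto U_\tau$ is a flow.

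For each fixed $Z$, this flow preserves Haar measure. To see this, condition a Haar matrix first on $(U^*\ell_j)_j$. By left invariance, it is uniform on a coset $GU_0$, where $G$ is the group of unitaries fixing every $\ell_j$. This coset is also $U_0G'$, where $G'=U_0^*GU_0$ consists of the unitaries fixing every $U^*\ell_j$. The conditional law is therefore right invariant under $G'$. The compact subgroup of $G'$ that also fixes every $y_j$ leaves $(Uy_j)_j$ unchanged, so invariance under this subgroup survives further conditioning on $(Uy_j)_j$. After both conditionings, $e^{i\tau R}$ is a fixed element of that subgroup.

\emph{Step 4: integration by parts.} Let $\partial$ denote differentiation along the flow, with $Z$ fixed, and put $S=\partial\log J$. Since $\partial A=-iUR/2$ and $\partial^2A=UR/2$, we have $\norm{\partial M},\norm{\partial^2M}\le1/2$. The matrices $B_j=(I-D_jM)^{-1}D_j$ satisfy $\norm{B_j}\le7\alpha/5$. With real traces,
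\[
S=-\sum_{j=1}^N\tr(B_j\,\partial M),\qquad
\partial S=-\sum_{j=1}^N\left[\tr(B_j\,\partial^2M)+\tr\{(B_j\,\partial M)^2\}\right].
\]
Thus $S$ is bounded, and $|\partial S|\le4kN(0.7\alpha+0.49\alpha^2)\le4\alpha kN$.

Suppose $f(U,Z)$ is bounded and measurable, with a bounded derivative along the flow. By Step 3, the integral of $W\cdot(fJ)(U_\tau,Z)$ against Haar and Lebesgue measure does not depend on $\tau$. Differentiating at $\tau=0$, by dominated convergence, gives
\begin{equation}\label{eq:parts}
\E[\partial f]=-\E[fS].
\end{equation}
Taking $f=S$ yields
\begin{equation}\label{eq:score}
\E S^2\le4\alpha kN .
\end{equation}

\emph{Step 5: the spectral estimate.} From here on, traces are complex traces on $\Cx^k$. Let $\rho=1-1/k$ and define
\[
P=I+\sum_{j\ge1}\rho^j(U^j+U^{-j}),\qquad f=2\sum_{j\ge1}\frac{\rho^j}j\operatorname{Im}\tr U^j .
\]
The matrix $P$ is Hermitian, and its eigenvalue on $v_j$ is the Poisson kernel
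\begin{equation}\label{eq:poisson}
\frac{1-\rho^2}{(1-\rho)^2+2\rho(1-\cos\phi_j)}\ge\frac k{1+k^2\phi_j^2}.
\end{equation}
Since $\partial\tr U^j=ij\tr(U^jR)$, we have $\partial f=\tr\{(P-I)R\}$. The marginal law of $U$ is Haar. Hence $\E\tr(P-I)=0$ and, by \eqref{eq:traces},
\[
\E f^2=2\sum_{j\ge1}\frac{\rho^{2j}\min(j,k)}{j^2}\le2\log\frac1{1-\rho^2}\le2\log k .
\]
Now $P$ is positive definite, $\hat y\in H$ and $\norm{\hat y}\le1$. Therefore
\[
\hat y^*P\hat y\le\tr\{P(I-R)\}=\dim H+\tr(P-I)-\partial f .
\]
Take expectations, and apply \eqref{eq:parts}, \eqref{eq:score} and the Cauchy--Schwarz inequality:
\[
\E[\hat y^*P\hat y]\le2N+1+\E[fS]\le2N+1+(8\alpha kN\log k)^{1/2}.
\]
Together with \eqref{eq:poisson}, this is \eqref{eq:spectral}.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{the:main})}
We may assume $\epsilon\le1/2$. The classes of sets and queries are invariant under rotations, so we may also assume that $\bar x$ lies on the last coordinate axis.

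\emph{Step 1: parameters.} Put $\sigma=n^{-1/2}\le1$, $L=12$ and $\delta=1/(4\pi L^3)$. Choose $\gamma\in(0,1]$, depending only on $\epsilon$, such that
\begin{equation}\label{eq:choice}
2C_0L^3\gamma^2\le\epsilon\delta^2/8 .
\end{equation}
Let $k=\lfloor\gamma\sqrt{d/n}\rfloor$ and $m=d-2k-1$. If $C$ is large enough and $d\ge Cn$, then
\[
k\ge\max\left(L,\tfrac\gamma2\sqrt{d/n}\right),\qquad m\ge\max(d/2,32,4k,6n).
\]
Use the sets \eqref{eq:family} with $b=\sigma e_1/(2L^{3/2}\sqrt k)$, where $e_1$ is the first coordinate vector of $\Cx^k$. Let $U$ be Haar, let $\nu$ be as in Lemma~\ref{lem:sections}, and write $y_0=A^{-1}b$.

\emph{Step 2: a good event for $U$.} Let $\mathcal G=\{\norm{A^{-1}}_F\le Lk\}$, with $A$ regarded as a complex matrix. We have $\norm{A^{-1}}_F^2\le\sum_j\pi^2/\phi_j^2$. The constant intensity of the eigenangles gives
\[
\Prob\Big(|\phi_1|\le\frac\pi{Lk}\Big)\le\frac1L,\qquad
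\E\sum_{j:|\phi_j|>\pi/(Lk)}\frac{\pi^2}{\phi_j^2}\le Lk^2 .
\]
By Markov's inequality, $\Prob(\mathcal G^c)\le2/L$.

Both $\mathcal G$ and the law of $U$ are invariant under unitary conjugation. For every fixed $a$, it follows that
\[
\E[\mathbf 1_{\mathcal G}\norm{A^{-1}a}^2]=\frac{\norm a^2}k\,\E[\mathbf 1_{\mathcal G}\norm{A^{-1}}_F^2]\le L^2k\norm a^2 .
\]
Apply this to $a=b$, and also integrate it against $\nu$. By Lemma~\ref{lem:sections}(iii) and Markov's inequality, each of the two bounds
\begin{equation}\label{eq:good1}
\norm{y_0}\le\sigma/2,\qquad\int\norm{A^{-1}a}^2\,\mathrm d\nu(a)\le C_0L^3k^2/m
\end{equation}
fails on a subset of $\mathcal G$ of probability at most $1/L$. By \eqref{eq:choice}, the last quantity in \eqref{eq:good1} is at most $\epsilon\delta^2\sigma^2/8$.

The number of eigenangles in $[-\pi L/k,\pi L/k]$ has mean $L$. Expanding the indicator of this interval in a Fourier series, and using \eqref{eq:traces} and Parseval's identity, shows that its variance is at most $L$. Further, conjugation invariance implies that $|v_1^*e_1|^2$ has the $\operatorname{Beta}(1,k-1)$ distribution, whose density is at most $k$. Hence each of
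\begin{equation}\label{eq:good2}
|\phi_1|\le\pi L/k,\qquad|v_1^*e_1|^2\ge1/(Lk)
\end{equation}
fails with probability at most $1/L$, the first by Chebyshev's inequality.

Let $\mathcal E$ be the event that $\mathcal G$, \eqref{eq:good1} and \eqref{eq:good2} all hold. Then $\Prob(\mathcal E)\ge1-6/L=1/2$. On $\mathcal E$,
\begin{equation}\label{eq:signal}
|v_1^*y_0|=\frac{|v_1^*b|}{|\sin(\phi_1/2)|}\ge\frac\sigma{\pi L^3}=4\delta\sigma .
\end{equation}

\emph{Step 3: the truncated posterior is close to $y_0$.} Fix $U\in\mathcal E$ and change variables to $a=Ay-b$. The marginal law of $y$ under $\Pi_{\tT_U}$ is the law of $y_0+A^{-1}a$, with $a\sim\nu$, reweighted by
\begin{equation}\label{eq:weight}
\mathbf 1\{\norm y\le1\}\exp(-n\norm y^2/2).
\end{equation}
Here we use that $\norm y\le1$ implies $\norm a\le2$. By \eqref{eq:good1} and Markov's inequality, $\norm{y_0+A^{-1}a}\le\sigma$ with $\nu$-probability at least $1/2$. The weight \eqref{eq:weight} is thus at most one and has mean at least $e^{-1/2}/2\ge1/4$. Consequently
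\begin{equation}\label{eq:concentration}
\int\norm{y-y_0}^2\,\Pi_{\tT_U}(\mathrm d\theta\mid x_{(n)})\le\epsilon\delta^2\sigma^2/2 .
\end{equation}
In particular, the posterior gives probability at least $1-\epsilon/2$ to $\{\norm{y-y_0}\le\delta\sigma\}$, and the posterior mean of $y$ is within $\delta\sigma$ of $y_0$.

\emph{Step 4: the output is far from $y_0$.} Let $\tilde y$ be the $\Cx^k$ component of $\hat\theta$, and apply Theorem~\ref{the:spectral} to $\hat y=\tilde y/\max(\sigma,\norm{\tilde y})$. On $\mathcal E$, the inequality $\norm{\tilde y-y_0}\le3\delta\sigma$ implies $\norm{\tilde y}\le\sigma$ and, by \eqref{eq:signal}, $|v_1^*\hat y|\ge\delta$. Using \eqref{eq:good2}, and then \eqref{eq:budget} with $\log k\le\log(d/n)$, we obtain
\begin{align*}
\Prob(\mathcal E,\ \norm{\tilde y-y_0}\le3\delta\sigma)
&\le\frac{1+\pi^2L^2}{\delta^2}\left\{\frac{2N+1}k+\Big(\frac{8\alpha N\log k}k\Big)^{1/2}\right\}\\
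&\le\frac{1+\pi^2L^2}{\delta^2}\left\{\frac{4c}\gamma+\frac2{\gamma\sqrt C}+\Big(\frac{6c}\gamma\Big)^{1/2}\right\}.
\end{align*}
Choose $c$ small and $C$ large, depending only on $\epsilon$, so that this is at most $\epsilon/4$. Since $\Prob(\mathcal E)\ge1/2$, there is a fixed $U\in\mathcal E$ for which
\begin{equation}\label{eq:miss}
\Prob(\norm{\tilde y-y_0}\le3\delta\sigma)\le\epsilon/2,
\end{equation}
where the probability is now over the seed alone.

Take $\tT=\tT_U$. Comparing \eqref{eq:concentration} and \eqref{eq:miss} on the event $\{\norm{y-y_0}\le\delta\sigma\}$ gives \eqref{eq:tv}. Under any coupling, the output and a posterior draw are at least $2\delta\sigma$ apart with probability at least $1-\epsilon\ge1/2$, which gives \eqref{eq:w1}. Finally, the output is at least $2\delta\sigma$ from the posterior mean with probability at least $1-\epsilon/2$, which gives \eqref{eq:mean}.
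\end{proof}

\begin{proof}\textbf{(of Corollary~\ref{cor:threshold})}
Since $\Ball\subseteq\tT$ and $\norm{\bar x}\le1/2$, Markov's inequality gives
\[
\Pi_\Theta(\tT^c)\le\Pi_\Theta(\norm{\theta-\bar x}>1/2)\le4d/n .
\]
Projection fixes every point of $\tT$. The projected posterior is therefore a mixture that gives weight $\Pi_\Theta(\tT)$ to the truncated posterior, so their total variation distance is at most $4d/n$. For the second claim, any fixed $N$ satisfies \eqref{eq:budget} once $d/n$ is large enough. Theorem~\ref{the:main} then gives $e_N\ge1-\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\end{document}
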